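# TRADING MEMORY FOR DEPTH IN GRAPH NEURAL NETWORKS: TIGHT BOUNDS FOR CONSTRAINT-BASED NODE CLASSIFICATION ON BOUNDED-DEGREE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Memory nodes were proposed to give shallow graph neural networks (GNN) the reach of deep ones. We determine how much depth they replace when node labels must satisfy local constraints on a graph of bounded degree. Our networks have random node features and unrestricted width. Depth counts rounds of message passing along edges, and memory accesses are counted separately. Consider any accuracy strictly between the guarantees of the basic linear and semidefinite relaxations. We show that on $n$ nodes, with $B\le n/\log n$ bits passing through the memory, depth $\Theta(\log(n/B))$ is necessary and sufficient once the degree bound is large enough. The upper bound uses $M$ memory cells, depth $O(\log(2n/M))$ and polylogarithmically many accesses. For nearly satisfiable tasks we classify all finite constraint languages into four regimes: constant depth without memory, constant depth with one memory node, depth $\Theta(\log(n/B))$, and depth $\Theta(\log n)$ even with $n/(\log n)^{\omega(1)}$ bits. Only the last lower bound is conditional; it assumes the non-uniform Exponential Time Hypothesis.

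## 1 INTRODUCTION

A message passing GNN of depth $L$ labels each node from its $L$-hop neighborhood. Labels that depend on distant nodes therefore require deep networks, which are hard to train. *Memory-Augmented Design of Graph Neural Networks* (cited below as MAD) proposed to keep the network shallow and to add memory nodes that every node can read and write. It showed that message passing cannot tell a graph from its covers, and that one memory node can when their feature multisets differ.

That result separates particular pairs of graphs. It leaves open the question behind the design: for which node classification tasks can memory take the place of depth, and how much memory is needed?

We study this question for tasks defined by local constraints. These include propagating revealed labels under homophily or heterophily, and more generally MAP inference in Markov random fields. The two extremes are understood. Constant-radius algorithms are governed by the basic linear programming (LP) relaxation (Yoshida, 2011). Message passing with polynomially many rounds solves the stronger semidefinite (SDP) relaxation (Yau et al., 2024), and radius $O(\log n)$ gives near-optimal labels if computation is free (Linial & Saks, 1993). We show how memory moves a network between these extremes. In the model of section 2, our contributions are the following:

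- We give a quantitative version of the covering obstruction. If $B$ bits pass through the memory, beating the LP guarantee requires depth $\Omega(\log(n/B))$.
- We construct a network that attains the SDP guarantee on every such task, up to any fixed error. It has $M$ memory cells, depth $O(\log(2n/M))$ and $O(\log^4 n)$ accesses. In particular, constant depth suffices when $M$ is any fixed fraction of $n$. This is our main result, and it matches the lower bound for all $B\le n/\log n$.
- For nearly satisfiable instances, we characterize the tasks on which one memory node reduces the depth from $\Theta(\log n)$ to $O(1)$. Under a standard complexity assumption, we also characterize those on which a large sublinear memory helps.

## 2 REPRESENTATION LIMITS OF BOUNDED MEMORY

A *language* $\Gamma$ is a finite set of payoff functions $f:[q]^j\to[0,1]$ of arity $j\le k$. An *instance* $I=(V,E)$ has variables $V$ and a multiset $E$ of constraints. Each constraint $e$ applies some $f_e\in\Gamma$ to a tuple of distinct variables. The *value* of a labeling $V\to[q]$ is its average payoff, and $\mathrm{opt}(I)$ is the largest value. Unary constraints can encode node attributes and revealed labels.

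The network runs on the factor graph. Its nodes are $V\cup E$, and each constraint is joined to its variables by edges marked with their positions. We write $n$ and $\Delta$ for upper bounds on the number of nodes and the degree. Hidden constants may depend on $\Gamma$, $\Delta$ and the accuracy, but not on $n$, $M$ or $B$.

**Definition 1.** In a *memory augmented GNN*, each node starts with its type (a payoff function, or "variable") and an independent random feature. The network follows a fixed schedule of two kinds of steps:

$$h_v\leftarrow \mathsf{COMBINE}\big(h_v,\{\!\{(\mathrm{pos}_{uv},h_u):u\in\mathcal N_v\}\!\}\big),\tag{HOP}$$

$$\mathbf m=\mathrm{round}\Big(\sum_v\mathsf{WRITE}(h_v)\Big)\in\mathbb R^M,\qquad h_v\leftarrow\mathsf{READ}(h_v,\mathbf m).\tag{ACCESS}$$

Each variable then outputs a label. The functions and state dimensions are arbitrary and may depend on the step and on $n$. Each of the $M$ *cells* of $\mathbf m$ is a fixed-point number, with $O(\log n)$ bits in our constructions. The *depth* is the number of hops. The *traffic* $B$ is the total number of bits in all the vectors $\mathbf m$.

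A memory node with a $d$-dimensional embedding counts as $d$ cells. Depth measures the receptive field along the graph, rather than running time.

Next we recall the relaxations. For $x\in\mathbb R^{V\times[q]}$, let $\Phi_e(x)$ list the numbers $x_{v,a}$ and $x_{v,a}x_{v',b}$, for $v,v'\in e$ and $a,b\in[q]$. For a labeling $\alpha$ of the variables of $e$, let $\Phi_e(\alpha)$ be the same list for the indicator vector of $\alpha$.

**Definition 2.** (Raghavendra, 2008) A solution of the *basic SDP* is a random vector $x$ and a distribution $\mu_e$ on the labelings of each constraint, such that

$$\mathbb E\,\Phi_e(x)=\mathbb E_{\alpha\sim\mu_e}\Phi_e(\alpha)\qquad\text{for all }e\in E.\tag{1}$$

Its value is the average of $\mathbb E_{\mu_e}f_e$. The *basic LP* keeps only the linear entries of $\Phi_e$. Denote the optimal values by $\mathrm{sdp}(I)$ and $\mathrm{lp}(I)$. The *guarantees* of the relaxations are

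$$S_{\rm lp}(c)=\inf\{\mathrm{opt}(I):\mathrm{lp}(I)\ge c\},\qquad S_{\rm sdp}(c)=\inf\{\mathrm{opt}(I):\mathrm{sdp}(I)\ge c\}.$$

For two-class heterophily, which is Max-Cut, $S_{\rm lp}\equiv1/2$ while $S_{\rm sdp}(c)\ge0.878c$ (Goemans & Williamson, 1995). Under the Unique Games Conjecture, $S_{\rm sdp}$ is the approximation threshold of polynomial-time algorithms (Raghavendra, 2008).

**Theorem 1.** *For every instance $I_0$ and $\varepsilon>0$ there are $\Delta$, $K_0$ and $c_0>0$ such that the following holds whenever $n/(B+1)\ge K_0$. Every network with traffic at most $B$ and depth at most $c_0\log(n/(B+1))$ has expected value at most $\mathrm{opt}(I_0)+\varepsilon$ on some instance $I$ with at most $n$ nodes, degree at most $\Delta$, and $\mathrm{opt}(I)\ge\mathrm{lp}(I_0)$.*

The proof, in appendix A.1, compares two covers of the same graph.

**Remark 1.** *Our lower bounds only use the fact that the nodes read $B$ common bits. They remain true if those bits are chosen by an oracle that sees the whole input. They therefore apply to MemGAT and MemGCN with finite-precision memory embeddings.*

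## 3 OUR MODEL

### 3.1 TRADING MEMORY FOR DEPTH

**Theorem 2.** *Fix $\Gamma$, $\Delta$ and $\varepsilon>0$. There are networks with the following guarantees on every instance $I$ with at most $n$ nodes and degree at most $\Delta$.*

*(i) Depth $O(1)$ and one access to $O(1)$ cells give expected value at least $S_{\rm lp}(\mathrm{opt}(I)-\varepsilon)-\varepsilon$.*

*(ii) For every $1\le M\le n$, depth $O(\log(2n/M))$ and $O(\log^4n)$ accesses to $M$ cells give expected value at least $S_{\rm sdp}(\mathrm{opt}(I)-\varepsilon)-\varepsilon$.*

*All node computations take polynomial time.*

Part (i) is essentially the algorithm of Yoshida (2011) in our model. We include it because the same proof gives it. Part (ii) and theorem 1 together determine the exchange rate between memory and depth.

**Corollary 1.** *Let $c'<c$ and $S_{\rm lp}(c)<s<S_{\rm sdp}(c')$. For every sufficiently large fixed $\Delta$ and all $1\le B\le n/\log n$, the least depth at which a network with traffic $B$ achieves expected value $s$ on all instances with $\mathrm{opt}\ge c$ is $\Theta(\log(n/B))$.*

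For example, take any approximation ratio for Max-Cut in $(1/2,0.878)$. The required depth is $\Theta(\log n)$ for every $B\le n^{0.99}$, and $\Theta(\log\log n)$ for $B=n/\log n$.

The construction rests on a primitive for quadratic optimization. Ignore isolated variables and put $N=q|V|$. Call a symmetric $N\times N$ matrix $H$ *local* if its absolute row sums are at most $1$ and it is a sum of blocks, one per constraint. Each block is indexed by the variables of its constraint and is known to the constraint node. Multiplying any number of vectors by $H$ takes two hops.

**Lemma 1.** *For every $\varepsilon>0$ there is $R\ge1$ such that the following holds for every fixed $\varepsilon_0>0$. Let $H$ be local, let $b\in[-1,1]^N$ be held by the variables, and put $Q(x)=x^\top Hx+b^\top x$. With the resources of theorem 2(ii), a network computes $x\in[-R,R]^N$ such that, with probability at least $1-\varepsilon_0$,*

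$$Q(x)\ge\max_{[-1,1]^N}Q-\varepsilon N.$$

The hard step is to find a bounded vector $y$ with $y^\top Hy=\Omega(N)$. Power iteration can fail because large eigenvectors may be concentrated on small sets, of many different sizes. Our network works in two phases.

1. It runs for $O(\log(2n/M))$ hops, penalizing the nodes at which mass concentrates. Either it finds $y$, or the penalized matrix has only $O(M)$ large eigenvalues.
2. In the second case, each node computes its weights to the $M$ cells, so that the memory represents the corresponding eigenspace. The search then continues through the memory alone.

A direct use of matrix multiplicative weights in the first phase would take $\log^2(n/M)$ hops. We remove one logarithm by using products of linear factors with a complex step size (lemma 3).

### 3.2 FOUR CANONICAL REGIMES

Now let $\Gamma$ consist of relations, so that payoffs are $0$ or $1$. The goal is expected value $1-\varepsilon$ on every instance with $\mathrm{opt}\ge1-\eta$. We say that $\Gamma$ *has depth* $O(g(n))$ if for every $\varepsilon>0$ there is $\eta>0$ such that this depth suffices for every $\Delta$. It has depth $\Omega(g(n))$ if, for some $\varepsilon>0$ and every $\eta>0$, this depth is necessary for some $\Delta$.

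Three nested classes of languages determine the answer.

- $\Gamma$ has *finite duality* if there are finitely many obstructions such that a system of constraints is unsatisfiable exactly when one of them maps homomorphically into it.
- $\Gamma$ is *LP-robust* if $S_{\rm lp}(1-\eta)\to1$ as $\eta\to0$.
- $\Gamma$ has *bounded width* if local consistency checking decides satisfiability (see Barto & Kozik, 2016).

The *non-uniform Exponential Time Hypothesis* (ETH) states that, for some $c>0$ and all large $m$, 3-SAT with $m$ clauses has no circuits of size $2^{cm}$.

**Theorem 3.** *Let $B=B(n)$ satisfy $\omega(\log n)\le B\le n/\log n$.*

*(a) Without memory, $\Gamma$ has depth $O(1)$ if it has finite duality, and $\Theta(\log n)$ otherwise.*

*(b) If $\Gamma$ is LP-robust, it has depth $O(1)$ with one access to $O(1)$ cells.*

*(c) If $\Gamma$ has bounded width and is not LP-robust, it has depth $\Theta(\log(n/B))$ with traffic $B$.*

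*(d) Assume non-uniform ETH and $B\le n/(\log n)^{\omega(1)}$. If $\Gamma$ does not have bounded width, it has depth $\Theta(\log n)$ with traffic $B$.*

Table 1: Depth in the four regimes. The starred entry requires the assumptions of theorem 3(d).

| Example task | No memory | One memory node, one access | Traffic $B$ |
|---|---|---|---|
| Labels increase along directed edges | $O(1)$ | $O(1)$ | $O(1)$ |
| Two-class homophily with revealed labels | $\Theta(\log n)$ | $O(1)$ | $O(1)$ |
| Two-class heterophily; 2-SAT | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log(n/B))$ |
| Three-class heterophily; parity checks | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)^*$ |

## 4 OTHER RELATED WORK

Global readouts and virtual nodes have been studied through logic (Barceló et al., 2020), through their relation to attention (Cai et al., 2023), and recently as shared memory (Marcoccia, 2026; Shirzad & Sutherland, 2026). Loukas (2020) proves trade-offs between depth and local width. Random features for GNNs are studied by Sato et al. (2021), and the covering obstruction goes back to Angluin (1980).

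The closest earlier results concern the LP threshold. Yoshida (2011) established it for constant-time algorithms, and Fei et al. (2025) for multi-pass streaming. Theorem 1 uses the same pairing of planted and unplanted instances. On the SDP side, Yau et al. (2024) use polynomially many rounds, and Fan & Montanari (2017) study local algorithms on random graphs. Yoshida (2026) shows that satisfiability for bounded-width languages is testable with sublinearly many queries. We know of no earlier trade-off between radius and global memory for the SDP guarantee.

Several of our tools are borrowed. The search routine follows the pattern of matrix multiplicative weights (Arora & Kale, 2007). Its analysis adapts the complex interpolation behind the multivariate Golden–Thompson inequality (Sutter et al., 2017) to polynomial factors, which keeps each step local. Splitting on the number of large eigenvalues follows Arora, Barak & Steurer (2010), and our sketch of the eigenspace is a randomized range finder (Halko et al., 2011). The rounding, including lemma 4, is that of Raghavendra & Steurer (2009). Enumerating advice to contradict ETH was used for local algorithms by Balliu et al. (2024).

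## 5 CONCLUSIONS

For constraint-based node classification on bounded-degree graphs, one memory node gives a constant-depth network the LP guarantee. Between the LP and SDP guarantees, the required depth is $\Theta(\log(n/B))$ for $B\le n/\log n$. Substantial savings in this range are thus possible, but only with nearly linear traffic. It remains open whether theorem 3(d) holds unconditionally, and how far the number of accesses in theorem 2(ii) can be reduced.

## REFERENCES

- MAD. Memory-augmented design of graph neural networks. The source paper.
- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.
- S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
- M. Bafna, D. Minzer, N. Vyas. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762, 2024.
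- A. Balliu et al. Local advice and local decompression. 2024.
- P. Barceló et al. The logical expressiveness of graph neural networks. ICLR, 2020.
- L. Barto, M. Kozik. Robustly solvable constraint satisfaction problems. SIAM J. Comput., 2016.
- L. Barto, A. Krokhin, R. Willard. Polymorphisms, and how to use them. Dagstuhl Follow-Ups, 2017.
- C. Cai et al. On the connection between MPNN and graph transformer. ICML, 2023.
- Z. Fan, A. Montanari. How well do local algorithms solve semidefinite programs? STOC, 2017.
- Y. Fei, D. Minzer, S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.
- M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- J. Håstad. Some optimal inapproximability results. J. ACM, 2001.
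- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.
- B. Larose, C. Loten, C. Tardif. A characterisation of first-order constraint satisfaction problems. LMCS, 2007.
- N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- F. Marcoccia. Escaping oversquashing: addressable and support-aware global memory for message passing networks. arXiv:2608.02709, 2026.
- G. Miller, R. Peng, S. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
- J. Nešetřil, C. Tardif. Duality theorems for finite structures. J. Combin. Theory B, 2000.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.
- P. Raghavendra, D. Steurer. How to round any CSP. FOCS, 2009.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
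- H. Shirzad, D. Sutherland. Global communication or graph-specific memory? arXiv:2610.05874, 2026.
- D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. Commun. Math. Phys., 2017.
- L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.
- M. Yau et al. Are graph neural networks optimal approximation algorithms? NeurIPS, 2024.
- Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC, 2011.
- Y. Yoshida. Bounded-width CSPs are testable with sublinear queries in the bounded-degree model. arXiv:2612.05371, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A APPENDIX

### A.1 RANDOM COVERS

A *template* is an instance whose constraints may repeat variables. Given a template, duplicate each constraint $D$ times. Replace every node of the resulting factor graph by a fiber of $n_0$ nodes, and every edge by a bijection between the two fibers. We call the result a *cover*. It is *random* if the bijections are independent and uniform.

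Fix a labeling of a cover and a constraint $e$ of the template. The *product payoff* of $e$ is its expected payoff when each position independently receives the label of a uniform node in the corresponding fiber. The cover is *$\delta$-mixing* if, for every labeling and every $e$, the average payoff of the $Dn_0$ copies of $e$ is within $\delta$ of the product payoff.

**Lemma 2.** *For every template and $\delta>0$ there is $D$ such that, for all $n_0$, a random cover is $\delta$-mixing with probability at least $3/4$.*

*Proof.* For a fixed labeling and constraint, the expected average is the product payoff. A transposition in one bijection changes the average by at most $2/(Dn_0)$. Exposing the bijections one value at a time, Azuma's inequality bounds the probability of a deviation above $\delta$ by $2\exp(-\delta^2Dn_0/8k)$. There are $e^{O(n_0)}$ labelings, with a constant independent of $D$, so a union bound applies. □

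*Proof of theorem 1.* Take $D$ from lemma 2 for $I_0$ and $\delta=\varepsilon/4$. This fixes $\Delta\ge2$. Fix a rational optimal LP solution. Let $n_0=\Theta(n)$ be the largest multiple of its common denominator for which covers have at most $n$ nodes.

Define a *planted* cover as follows. Label each variable fiber in the proportions of its LP marginal. Assign tuples to each constraint fiber in the proportions $\mu_e$. Choose each bijection uniformly among those that match the relevant entry of the tuple to the label. This cover has a labeling of value $\mathrm{lp}(I_0)$. In contrast, a $\delta$-mixing cover has optimum at most $\mathrm{opt}(I_0)+\delta$.

Let $L$ be the depth and $S=\Delta^{L+2}$. For small $c_0$ and large $K_0$ we have $S\le(n/(B+1))^{1/4}$. Explore a ball of radius $L+1$ edge by edge, in either the planted or the random model. Each edge meets a previously seen node with probability $O(S/n)$, so the ball is a tree with probability $1-O(S^2/n)$. We can therefore fix a planted cover $I$ and a mixing cover $I'$ in which such balls are trees around all but an $\varepsilon/8$ fraction of the constraints.

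For each string $\omega\in\{0,1\}^B$, consider the memoryless network that reads $\omega$ in place of the memory contents. At a constraint whose ball is a tree, the distribution of its payoff depends only on the constraint being covered. Its expected value on $I$ thus exceeds that on $I'$ by at most $\varepsilon/4$, and is at most $\mathrm{opt}(I_0)+\varepsilon/2$.

Changing one random feature changes this value by $O(S/n)$. By the bounded differences inequality, the value is subgaussian with variance parameter $O(S^2/n)$. The expected maximum over all $\omega$ is therefore at most

$$\mathrm{opt}(I_0)+\varepsilon/2+O\big(S\sqrt{B/n}\big)\le\mathrm{opt}(I_0)+\varepsilon$$

for large $K_0$. The actual output is always the output for some $\omega$. □

### A.2 A SEARCH ROUTINE WITH COMPLEX STEP SIZES

Let $H$ be local, so $\|H\|\le1$, and let $Y\in\mathbb R^{N\times d}$ satisfy $\|Y\|\le1$. The routine has parameters $\gamma\in(0,1)$, $C\ge1$ and $T$. Put

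$$\Lambda=1+1/\gamma,\qquad w=1+\Lambda,\qquad\tau=\gamma/w^2.$$

Let $\nu$ be the uniform distribution on the circle $|z-\tau|=\tau$ in $\mathbb C$. On this circle, $|z|^2=2\tau\Re z$. Write $\mathbf 1_F$ for the coordinate projection onto $F$.

Start with $G_0(z)=I_d$. At step $t=1,\dots,T$, define

$$Z_t=\int\Re z\;e^{-6\gamma t\Re z}\,G_{t-1}(z)G_{t-1}(z)^*\,d\nu(z),\qquad X_t=\frac{N\,YZ_tY^\top}{\operatorname{tr}Z_t}.$$

The matrix $Z_t$ is positive semidefinite, and it is real by conjugation symmetry. Choose any set $F_t$ with

$$\{i:(X_t)_{ii}>2C\}\subseteq F_t\subseteq\{i:(X_t)_{ii}>C\},\tag{2}$$

and set

$$H_t=H-\Lambda\mathbf 1_{F_t},\qquad W_t=Y^\top H_tY,\qquad G_t(z)=(I+zW_t)G_{t-1}(z).$$

We have $\operatorname{tr}X_t\le N$, $|F_t|\le N/C$ and $\|W_t\|\le w$. Call step $t$ *productive* if $\langle H_t,X_t\rangle\ge2\gamma N$. Put $\bar H=\frac1T\sum_tH_t$.

**Lemma 3.** *There are positive constants $c=c(\gamma)$, $R_0=R_0(\gamma,C)$ and $\beta=\beta(\gamma,C)$ such that:*

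*(i) If no step is productive, $Y^\top\bar HY$ has at most $c^{-1}de^{-cT}$ eigenvalues in $[4\gamma,\infty)$.*

*(ii) Suppose step $t$ is productive. Draw $x\sim\mathcal N(0,X_t)$, set its entries in $F_t$ to zero, divide by any fixed $R'\in[R_0,2R_0]$, and clip the entries to $[-1,1]$. The result $y$ satisfies $y^\top Hy\ge2\beta N$ with probability at least $2\beta$.*

*Proof.* (i) Let $\Psi_t=\int e^{-6\gamma t\Re z}\|G_t(z)\|_F^2\,d\nu$. On the circle,

$$(I+zW_t)^*(I+zW_t)=I+2\Re z\,(W_t+\tau W_t^2).\tag{3}$$

Together with $e^{6\gamma\Re z}\ge1+6\gamma\Re z$, this gives

$$\Psi_t-\Psi_{t-1}\le2\langle W_t+\tau W_t^2-3\gamma I,\;Z_t\rangle.$$

The right side is nonpositive, since $\tau W_t^2\preceq\gamma I$ and the step is not productive. Hence $\Psi_T\le d$.

Suppose there are $\ell\ge1$ eigenvalues of size at least $4\gamma$. Let

$$u(z)=\log\big\|\textstyle\bigwedge^{\ell}G_T(z)\big\|,$$

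the sum of the logarithms of the $\ell$ largest singular values. As the log-norm of a matrix polynomial, $u$ is subharmonic. On the circle, equation 3 and the AM–GM inequality give, respectively,

$$u(z)\le2w\ell T\,\Re z,\qquad u(z)\le\frac\ell2\log\frac{\|G_T(z)\|_F^2}{\ell}.\tag{4}$$

For real $0<r<\tau$, the Poisson inequality for the disc reads

$$\frac{u(r)}r\le\int u(z)\,\frac{2\tau-r}{2(\tau-r)\Re z+r^2}\,d\nu(z).$$

Since $G_T(r)=I+r\sum_tW_t+O(r^2)$, the left side tends, as $r\to0$, to the sum of the $\ell$ largest eigenvalues of $\sum_tW_t$. This sum is at least $4\gamma T\ell$. By the first bound in equation 4, the integrands are uniformly bounded above for small $r$. The reverse Fatou lemma yields

$$4\gamma T\le\int\frac{u(z)}{\ell\,\Re z}\,d\nu(z).$$

Put $\delta=\gamma/(8w)$. The set where $\Re z<\tau\delta^2$ has measure at most $\delta$. By Markov's inequality, so does the set where $\|G_T(z)\|_F^2>(d/\delta)e^{6\gamma T\Re z}$. Use the first bound in equation 4 on these two sets and the second bound elsewhere:

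$$4\gamma T\le4\delta wT+3\gamma T+\frac{\log(d/(\delta\ell))}{2\tau\delta^2}.$$

It follows that $\ell\le(d/\delta)e^{-\gamma\tau\delta^2T}$.

(ii) Write $F=F_t$ and let $U$ be its complement. For every vector $x$,

$$x^\top Hx\le x_U^\top Hx_U+2\|x_U\|\|x_F\|+\|x_F\|^2\le x_U^\top Hx_U+\gamma\|x\|^2+\Lambda\|x_F\|^2.$$

Hence $\mathbb E\,x_U^\top Hx_U\ge\gamma N$. The entries of $x_U$ have variance at most $2C$. Choose $R_0$ so that clipping such a Gaussian to $[-R_0,R_0]$ changes it by at most $\gamma/4$ in $L^2$. By Cauchy–Schwarz, clipping at $R'$ changes the expected quadratic form by at most $\gamma N/2$. Thus $\mathbb E\,y^\top Hy\ge4\beta N$ for $\beta=\gamma/(32R_0^2)$. The claim follows because $y^\top Hy\le N$. □

**Implementation by sampling.** Assume $T=O(\log n)$. Write $G_{t-1}(z)=\sum_{j<t}z^jA_j$, and put

$$\kappa_{jl}=\int\Re z\;e^{-6\gamma t\Re z}z^j\bar z^l\,d\nu.$$

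The matrix $\kappa$ is real, positive semidefinite and independent of the input, and $Z_t=\sum_{j,l}\kappa_{jl}A_jA_l^\top$. Draw centered jointly Gaussian vectors $g_0,\dots,g_{t-1}\in\mathbb R^d$ with $\mathbb E\,g_jg_l^\top=\kappa_{jl}I$, and set $g_t=0$. For $s=1,\dots,t-1$, perform the simultaneous updates

$$g_j\leftarrow g_j+W_sg_{j+1}\qquad(0\le j<t).\tag{5}$$

This applies $G_{t-1}(z)$ with $z$ acting as the index shift. The final $g_0$ therefore equals $\sum_jA_jg_j$ in terms of the initial vectors, and has law $\mathcal N(0,Z_t)$.

At the start, prepare a separate batch of $2J$ samples for every $t$, where $J$ is a large multiple of $\log n$. Once $F_s$ is chosen, apply update $s$ to all later batches in parallel. Batch $t$ is first inspected at step $t$, so its initial randomness is independent of $F_1,\dots,F_{t-1}$.

By chi-square concentration, the first $J$ samples estimate $\operatorname{tr}Z_t$ and all $(YZ_tY^\top)_{ii}$ within factors $1\pm0.1$. Thresholding the estimates of $(X_t)_{ii}$ at $1.5C$ then gives equation 2. The other $J$ samples are multiplied by $Y$, normalized with the estimated trace, and turned into *candidates* as in lemma 3(ii), dividing by $1.5R_0$. The effective $R'$ lies in $[R_0,2R_0]$. If some step is productive, some candidate has $y^\top Hy\ge2\beta N$. The total failure probability can be made smaller than any fixed constant.

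Rounding does not affect these conclusions. The singular values of $I+zW_s$ lie in $[1/3,5/3]$, so $\operatorname{tr}Z_t\ge n^{-O(1)}$. With high probability all numbers have magnitude $n^{O(1)}$, and each update amplifies errors by at most $1+w$. Thus $O(\log n)$ bits make the errors in the normalized samples and estimates smaller than any prescribed inverse polynomial. The thresholds absorb these errors, and the best candidate has $y^\top Hy\ge\beta N$.

### A.3 PROOF OF LEMMA 1

We may assume $\varepsilon<1$. One access gives every node the number $N$. Suppose first that

$$x_*^\top Hx_*\ge\varepsilon N\qquad\text{for some }x_*\in[-1,1]^N.\tag{6}$$

We run the routine twice and show that one run has a productive step. Let $K=C_0n/M$, where the constant $C_0$ is chosen below.

**First run: along the edges.** Take $Y=I$, $\gamma=\varepsilon/10$ and $C=\Lambda/\gamma$. Choose $T=O(\log K)$ with $c^{-1}e^{-cT}\le1/K$. Each variable holds its own coordinates of all samples. A step takes two hops for equation 5 and one access for the trace.

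Suppose that no step is productive. Then $\bar H$ has at most $N/K$ eigenvalues in $[4\gamma,\infty)$. Moreover, $\bar H\preceq H$, its absolute row sums are at most $w$, and

$$x_*^\top\bar Hx_*\ge\varepsilon N-\Lambda N/C=9\gamma N.$$

Let $\chi$ equal $0$ below $5\gamma$, equal $1$ above $7\gamma$, and be linear in between. Put $v=\chi(\bar H)x_*$. Since $\lambda\chi(\lambda)^2\ge\lambda-7\gamma$ for all $\lambda$,

$$\|v\|\le\sqrt N,\qquad v^\top Hv\ge v^\top\bar Hv\ge2\gamma N.$$

Set $\gamma'=\gamma/1024$ and $\Lambda'=1+1/\gamma'$. Fix $\zeta>0$ with $12\zeta+36\Lambda'\zeta^2\le\gamma$. Choose a polynomial $\chi_0$ within $\zeta$ of $\chi$ on $[-w,w]$. The row-sum bound gives $\|\chi_0(\bar H)x_*\|_\infty\le R_1$, for some $R_1\ge1$ depending only on $\varepsilon$. Hence every set $F$ satisfies

$$\|v_F\|\le\zeta\sqrt N+R_1\sqrt{|F|}.\tag{7}$$

**Connecting the nodes to the memory.** There is a polynomial $p$ of degree $O(\log K)$, with values in $[0,1]$ on $[-w,w]$, such that $p\le K^{-1/2}$ on $[-w,4\gamma]$ and $p\ge1/2$ on $[5\gamma,w]$. To construct it, map $[-w,w]$ affinely onto success probabilities in $[0,1]$, and take a binomial upper tail with threshold corresponding to $4.5\gamma$. Hoeffding's inequality gives the bounds.

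Put $P=p(\bar H)$, so $\|P\|\le1$ and $\operatorname{tr}P^2\le2N/K$. Let $\Omega\in\mathbb R^{N\times M}$ have independent $\mathcal N(0,1/M)$ entries, taken from the random features.

For $M$ independent samples from $\mathcal N(0,\Sigma)$, the sample covariance has expected operator-norm error

$$O\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/M}+\operatorname{tr}\Sigma/M\big)$$

(Koltchinskii & Lounici, 2017). Apply this with $\Sigma=P^2$. For large $C_0$, with probability at least $1-\varepsilon_0/2$,

$$\|P\Omega\Omega^\top P-P^2\|\le\zeta.\tag{8}$$

Set $Y=P\Omega/2$. Under equation 8, $\|Y\|\le1$. Each variable computes its rows of $Y$ and $HY$ in $O(\log K)$ hops.

**Second run: in the memory.** Use this $Y$ with parameters $\gamma'$ and $C'=(R_1/\zeta)^2$. Take $T'=O(\log n)$ large enough that the bound in lemma 3(i) is below $1$.

The samples now lie in $\mathbb R^M$ and are known to all nodes. Shared Gaussian vectors are obtained by writing private ones and normalizing their sum. The product needed in equation 5 is

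$$W_sg=\sum_{i=1}^NY_i^\top\big((HY)_i\,g-\Lambda'\mathbf 1[i\in F_s]\,Y_i\,g\big),$$

where $Y_i$ is row $i$. This takes one access and no hops. The whole run takes $O(T'^3J)=O(\log^4n)$ accesses.

The vector $v$ lies in the spectral subspace on which $P\succeq I/2$. Thus $v=P^2v_0$ with $\|v_0\|\le4\sqrt N$. Put $\xi=4Y^\top v_0$. Then $\|\xi\|\le16\sqrt N$, and equation 8 gives $\|Y\xi-v\|\le4\zeta\sqrt N$. If $|F|\le N/C'$, equation 7 gives $\|(Y\xi)_F\|\le6\zeta\sqrt N$. Therefore

$$(Y\xi)^\top(H-\Lambda'\mathbf 1_F)\,Y\xi\ge(2\gamma-12\zeta-36\Lambda'\zeta^2)N\ge\gamma N\ge4\gamma'\|\xi\|^2.$$

This holds for every set chosen in the second run. The averaged matrix of that run consequently has an eigenvalue of size at least $4\gamma'$. By lemma 3(i), some step is productive.

**The output.** Evaluate the candidates from both runs, using two hops and $O(\log^2n)$ accesses. Under equation 6, with probability at least $1-\varepsilon_0$, the best one has $y^\top Hy\ge\beta N$. Here $\beta$ depends only on $\varepsilon$, since $\varepsilon_0$ affects only $C_0$, $J$ and the precision. With $R=\sqrt{2/\beta}$, one of $\pm Ry$ has $Q\ge2N\ge\max_{[-1,1]^N}Q$.

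If equation 6 fails, use the Frank–Wolfe iteration

$$x\leftarrow(1-\varepsilon)x+\varepsilon\operatorname{sign}\nabla Q(x),$$

starting from $0$. Any two points $x,x'$ of the cube now satisfy $(x'-x)^\top H(x'-x)\le4\varepsilon N$. Hence the gap $\Theta=\max_{[-1,1]^N}Q-Q(x)$ obeys

$$\Theta\le\langle\nabla Q(x),\operatorname{sign}\nabla Q(x)-x\rangle+4\varepsilon N.$$

Since $\|H\|\le1$, the gap after one step is at most $(1-\varepsilon)\Theta+8\varepsilon^2N$. After $O(1)$ steps it is at most $9\varepsilon N$.

The network runs both procedures and returns the best of $Ry$, $-Ry$ and the last iterate. Rescaling $\varepsilon$ proves the lemma. □

### A.4 PROOFS OF THEOREM 2 AND COROLLARY 1

**Lemma 4.** *For either relaxation, suppose that equation 1 holds up to error $\delta$ in every entry. Then there is an exact solution whose value is smaller by at most $O(\sqrt\delta)$. The constant depends only on $q$ and $k$.*

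*Proof.* We may assume that $\delta$ is small and every variable occurs in a constraint. For the SDP, $\mathbb E(\sum_ax_{v,a}-1)^2=O(\delta)$. Add $(1-\sum_bx_{v,b})/q$ to each $x_{v,a}$. This changes the moments by $O(\sqrt\delta)$ and makes $\sum_ax_{v,a}=1$.

Let $\theta$ be a large multiple of $\sqrt\delta$. With probability $\theta$, replace $x$ by a vector with independent Gaussian blocks, where block $v$ has mean $\mathbf 1/q$ and covariance

$$\frac Iq-\frac{\mathbf 1\mathbf 1^\top}{q^2}+\frac{1-\theta}\theta\big(\operatorname{diag}(\mathbb Ex_v)-\mathbb Ex_vx_v^\top\big).$$

This matrix annihilates $\mathbf 1$ and is positive semidefinite by the choice of $\theta$. The new random vector satisfies $\sum_ax_{v,a}=1$ and $\mathbb Ex_vx_v^\top=\operatorname{diag}(\mathbb Ex_v)$.

On a constraint $e$ of arity $j$, its moments differ from the marginals of $(1-\theta)\mu_e+\theta\cdot\mathrm{uniform}$ by arrays $d_v(a)$ and $d_{vv'}(a,b)$ of size $O(\sqrt\delta)$. These arrays satisfy $\sum_ad_v(a)=0$ and $\sum_bd_{vv'}(a,b)=d_v(a)$. They are therefore the marginals of the signed measure

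$$\alpha\mapsto q^{1-j}\sum_vd_v(\alpha_v)+q^{2-j}\sum_{v<v'}\Big(d_{vv'}(\alpha_v,\alpha_{v'})-\frac{d_v(\alpha_v)+d_{v'}(\alpha_{v'})}q\Big).$$

Adding this measure gives equation 1 exactly, and the uniform part keeps all probabilities nonnegative. For the LP, omit the second moments and replace each Gaussian block by its mean. □

*Proof of theorem 2.* Fix a small $\rho>0$. Each constraint holds a vector $y_e$, with one entry in $[-1,1]$ for each entry of $\Phi_e$. Consider

$$\mathcal L(x,\alpha;y)=\sum_e\big(\rho f_e(\alpha_e)+\langle y_e,\Phi_e(x)-\Phi_e(\alpha_e)\rangle\big).$$

At an optimal labeling and its indicator vector, $\mathcal L=\rho\,\mathrm{opt}(I)|E|$ for every $y$.

Start from $y^1=0$. In iteration $t$, each constraint chooses a maximizing $\alpha_e^t$. The part depending on $x$ is a constant multiple of a function $Q$ as in lemma 1. Since $N\le qk|E|$, that lemma finds $x^t\in[-R,R]^N$ with

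$$\mathcal L(x^t,\alpha^t;y^t)\ge(\rho\,\mathrm{opt}(I)-\rho^2)|E|.$$

For the LP, $Q$ is linear, so each variable maximizes it over the cube without using memory.

Let $r^t_e=\Phi_e(x^t)-\Phi_e(\alpha^t_e)$, whose entries are bounded by $R^2+1$. Update $y$ by projected online gradient descent on the losses $\langle y,r^t\rangle$. After $T_0$ iterations the average regret is $O(R^2|E|/\sqrt{T_0})$ (Zinkevich, 2003). Choose the constant $T_0$ so that this is at most $\rho^2|E|$, and take $\varepsilon_0=\rho/T_0$.

Let $\mu_e$ be the empirical distribution of the $\alpha_e^t$, and let $\bar r$ be the average of the $r^t$. Comparing with $y=-\operatorname{sign}\bar r$ gives, with probability at least $1-\rho$,

$$\rho\sum_e\mathbb E_{\mu_e}f_e-\|\bar r\|_1\ge(\rho\,\mathrm{opt}(I)-2\rho^2)|E|.$$

Thus a uniformly chosen $x^t$, with these $\mu_e$, has value at least $\mathrm{opt}(I)-2\rho$. Its total error in equation 1 is at most $3\rho|E|$.

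Round the $x^t$ to a fixed grid, fine enough to keep the total error below $4\rho|E|$. The *signature* of a variable consists of its rounded entries and an independent uniform color in $[\lceil1/\rho\rceil]$. There are $O(1)$ signatures. Form $I'$ by merging variables with equal signatures and dropping the constraints in which a signature repeats. With probability at least $1-k^2\sqrt\rho$, at most a $\sqrt\rho$ fraction is dropped.

The instance $I'$ is described by $O(1)$ counts, which the constraints write to the memory. Every variable computes the same optimal labeling of $I'$ and outputs the label of its signature.

For the analysis, also remove the constraints whose error exceeds $\sqrt\rho$. The remaining instance $I''$ has at least $(1-5\sqrt\rho)|E|$ constraints. By lemma 4, its relaxation has value at least $\mathrm{opt}(I)-O(\rho^{1/4})$. The output therefore has value at least

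$$(1-5\sqrt\rho)\,S\big(\mathrm{opt}(I)-O(\rho^{1/4})\big),$$

where $S$ is the guarantee of the relaxation used. Taking $\rho$ small proves both parts. □

**Networks without memory.** In $O(\log n)$ hops, random shifts partition any graph into clusters of radius $O(\log n)$, cutting an arbitrarily small fixed fraction of the edges in expectation (Miller et al., 2013). Random features serve as identifiers. Solving each cluster exhaustively gives expected value $\mathrm{opt}(I)-\varepsilon$ at depth $O(\log n)$.

*Proof of corollary 1.* Some $I_0$ has $\mathrm{lp}(I_0)\ge c$ and $\mathrm{opt}(I_0)<s$, so theorem 1 gives the lower bound. The network of theorem 2(ii) has traffic $O(M\log^5n)$. If the budget allows $M\ge1$, the largest allowed $M$ gives depth $O(\log(n/B)+\log\log n)$. This is $O(\log(n/B))$ because $B\le n/\log n$. Otherwise $\log(n/B)=\Theta(\log n)$, and we use the network without memory. □

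### A.5 PROOF OF THEOREM 3

All $O(\log n)$ upper bounds follow from the network without memory.

**Part (a), finite duality.** The obstructions can be taken to be trees (Nešetřil & Tardif, 2000), say with at most $s$ constraints. Call the constraint set of a homomorphic image of an obstruction a *conflict*. Conflicts are connected, and each meets $O(1)$ others.

In each of $O(1)$ rounds, mark the surviving conflicts independently with probability $1/2$. Delete the constraints of every marked conflict that meets no other marked conflict. The selected conflicts are disjoint, and every labeling violates a constraint in each, so there are at most $\eta|E|$ of them. After enough rounds, the expected number of surviving conflicts is at most $\eta|E|$. Delete their constraints as well. The remainder is satisfiable, and at most $2s\eta|E|$ constraints are lost in expectation.

Let the *profile* of a variable be the set of rooted trees with at most $s$ constraints that map to the remainder at that variable. Profiles are computable in $O(1)$ hops. Form a finite template $\mathcal B$ on the profiles that occur in satisfiable instances, containing the image of every constraint of every such instance.

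If a rooted tree with at most $s$ constraints maps to $\mathcal B$ at a profile, then it belongs to that profile. To see this, use induction on the tree. Each constraint at the root is realized in some satisfiable instance. By induction, the subtrees at its other variables map into that instance. So every branch belongs to the root profile, and profiles are closed under joining branches at the root, within the size bound.

Hence no obstruction maps into $\mathcal B$, and $\mathcal B$ has a satisfying labeling. Each variable outputs the label of its profile.

**Part (a), converse.** By composing outputs with a retraction, we may assume that $\Gamma$ is a core, meaning that all its endomorphisms are bijective. Call two maps $h,h':[q]^2\to[q]$ *adjacent* if the following holds for every relation and any two of its tuples $a,b$: each tuple whose $i$th entry is $h(a_i,b_i)$ or $h'(a_i,b_i)$ belongs to the relation. Larose et al. (2007) show that a core has finite duality if and only if the two projections $\pi_1,\pi_2$ are joined by a sequence of adjacent maps.

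Take the template with variables $[q]^2$ and constraints $E_1\cup E_2$, where $E_i$ contains all constraints satisfied by the labeling $\pi_i$. Let $m_0=|E_1\cup E_2|$. Fix $\varepsilon,\delta>0$ with $2\varepsilon m_0+2\delta<(2q)^{-k}$.

Choose a $\delta$-mixing cover with $n_0=\Theta(n)$. Only $O(1)$ constraints of a random cover repeat a variable in expectation, so we may choose it with $O(1)$ such constraints and delete them. Begin with the copies of $E_1$. Remove constraints one at a time until only the copies of $E_1\cap E_2$ remain. Then add constraints one at a time until all copies of $E_2$ are present. All these $O(n)$ instances are satisfiable.

Suppose a memoryless network with $\Delta^{L+2}\le n^{1/4}$ has expected value at least $1-\varepsilon$ on each of them. By bounded differences, one choice of random features gives value at least $1-2\varepsilon$ on all of them. Fix this choice. Let $h_t:[q]^2\to[q]$ record a most frequent output label in each fiber of instance $t$.

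Consecutive outputs differ at $o(n_0)$ variables. Thus both $h_t(v)$ and $h_{t+1}(v)$ have frequency at least $1/(2q)$ in fiber $v$ at time $t$. By mixing, each template constraint whose copies are all present has product payoff above $1-(2q)^{-k}$. Every tuple of labels with these frequencies therefore satisfies it. Applied to $E_1\cap E_2$, this shows that $h_t$ and $h_{t+1}$ are adjacent. It also shows that the first map satisfies $E_1$ and the last satisfies $E_2$.

The maps $a\mapsto h_t(a,a)$ are automorphisms, and they are all equal. Otherwise, changing one value of such a map to its value under the next would give a non-injective endomorphism. Call the common automorphism $\sigma$. Since the first map satisfies $E_1$, it is adjacent to $\sigma\pi_1$. Likewise the last is adjacent to $\sigma\pi_2$. Composing the sequence with $\sigma^{-1}$ shows that $\Gamma$ has finite duality.

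**Part (b).** This follows from theorem 2(i).

**Part (c).** Barto & Kozik (2016) round nearly perfect solutions of the basic SDP for every bounded-width language, which gives $S_{\rm sdp}(1-\eta)\to1$ as $\eta\to0$. Their formulation first introduces a variable for each constraint. A solution of equation 1 extends to these variables, because the span of the $x_{v,a}$ with $v\in e$ embeds isometrically in $L^2(\mu_e)$, and its orthogonal complement can be added as fresh directions. Their rounding uses nonnegativity of inner products only within constraints.

The upper bound now follows as in corollary 1. Since $\Gamma$ is not LP-robust, there is $\varepsilon>0$ such that every $\eta>0$ admits an instance $I_0$ with $\mathrm{lp}(I_0)\ge1-\eta$ and $\mathrm{opt}(I_0)\le1-3\varepsilon$. Theorem 1 gives the lower bound.

**Part (d).** We use two known facts.

First, a language without bounded width pp-constructs linear equations modulo some prime $p$ (see Barto et al., 2017). Explicitly, there are maps $h:\mathbb Z_p\to[q]^r$ and $g:[q]^r\to\mathbb Z_p$, and for each $d\in\mathbb Z_p$ an existentially quantified conjunction $\varphi_d$ of constraints and equalities, such that

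$$x+y+z=d\ \Rightarrow\ \varphi_d(h(x),h(y),h(z)),\qquad\varphi_d(X,Y,Z)\ \Rightarrow\ g(X)+g(Y)+g(Z)=d.$$

Second, for every $\eta'>0$, 3-SAT with $m$ clauses reduces in polynomial time to $m(\log m)^{O(1)}$ such equations, with optimum at least $1-\eta'$ for satisfiable formulas and at most $2/3$ otherwise. This combines the quasi-linear Label Cover of Bafna et al. (2024, Theorem 1.2) with the reduction of Håstad (2001), which has linear size for constant alphabets.

Replace every equation by its formula $\varphi_d$. Equalities involving quantified variables can be eliminated by substitution. Each remaining equality involves at most two of $X,Y,Z$. Any two values extend to a solution of the equation, so this equality holds at $(h(x),h(y),h(z))$ for *all* $x,y,z$. We may therefore merge the equated variables without harming completeness. If every formula has at most $s$ constraints, the resulting template has optimum at least $1-s\eta'$ or at most $1-1/(3s)$.

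Reduce the degree as in Trevisan (2001). Replace a variable with $j$ occurrences by $Dj$ copies. Replace each constraint by $D^2$ constraints, whose positions choose independent uniform copies.

In the unsatisfiable case, fix a labeling of the copies. The most frequent labels violate a $1/(3s)$ fraction of the template, so the expected violated fraction is at least $q^{-k}/(3s)$. For large $D$, Hoeffding's inequality and a union bound show that every labeling violates at least half this fraction.

Delete the constraints that repeat a copy or contain a copy of degree above $D^2$. Their expected fraction is $O(1/D)$. Choose $\eta'$ small and $D$ large. With probability at least $2/3$, the resulting bounded-degree instance has optimum at least $1-\eta$ in the satisfiable case and below $1-2\varepsilon$ otherwise. Here $\varepsilon=q^{-k}/(30s)$ does not depend on $\eta$. We can take $m=n/(\log n)^{O(1)}$.

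Suppose that a network with traffic $B$ and $\Delta^{L+2}\le\sqrt n$ meets the goal. On each instance with $\mathrm{opt}\ge1-\eta$, it reaches value $1-2\varepsilon$ with probability at least $1/2$. There are $2^{O(n\log n)}$ instances, so some list of polynomially many draws of the features contains a successful draw for each of them.

For a fixed draw and fixed memory contents, the label of a variable depends only on its ball, which has a description of $O(\sqrt n\log n)$ bits. A circuit of size $2^{B+O(\sqrt n\log n)}$ can therefore try all listed draws and all memory contents. It accepts if some resulting labeling has value at least $1-2\varepsilon$. Amplifying the reduction and fixing its randomness gives circuits of size $2^{o(m)}$ for 3-SAT, contrary to non-uniform ETH. Hence $L=\Omega(\log n)$. □
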